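# Degree-Constrained Flows in Capacitated Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A routing is *d-furcated* if every node uses at most $d$ next hops for each destination. Donovan, Shepherd, Vetta and Wilfong determined the worst-case congestion of such routings for one sink and equal node capacities. They asked about non-uniform capacities, costs and multiple sinks. We treat all three at once, in arbitrary directed networks.

Suppose some $d$-furcated routing meets all capacities and cost budgets. We give a randomised quasi-polynomial time algorithm that exceeds them by a factor of at most $1+\epsilon$ and uses $O(d\,\epsilon^{-2}\log^5 N)$ next hops per destination. Here $N$ bounds $1/\epsilon$ and the numbers of nodes, commodities and constraints. With one sink, no costs, and integral data of total demand $R$, the capacities of an $n$-node network can be met exactly with $O(d\log^5 n\log 2R)$ next hops.

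Under standard complexity assumptions, both the extra next hops and the superpolynomial time are needed, even with one source and one sink. With any constant number of next hops, congestion $2^{\log^{1-\delta}n}$ cannot be guaranteed. In polynomial time, degree and congestion cannot both be made polylogarithmic.

**Keywords:** Approximation algorithms, multicommodity flows, bifurcated flows, cut sparsification

## 1. INTRODUCTION

We study flows in which a node may forward the traffic for each destination to only a few of its neighbours. The network is a directed graph $G=(V,A)$ on $n$ nodes, without loops or parallel arcs. There are $q$ commodities. Commodity $i$ has a sink $t_i$ and a demand $r_i(v)\ge0$ at each other node $v$. Nodes of positive demand are its *sources*. A *routing* consists of one flow $f_i:A\to\mathbb R_{\ge0}$ per commodity. The flow $f_i$ has net outflow $r_i(v)$ at every $v\ne t_i$ and uses no arc leaving $t_i$.

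We are given positive integer degree bounds $d_i(v)$. A routing is *$d$-furcated* if each $f_i$ is positive on at most $d_i(v)$ arcs out of each node $v$. It is *$\alpha d$-furcated* if this holds with the bounds $\alpha d_i(v)$. Flow may be divided among the chosen arcs in any proportions. When all the bounds are 1 the routing is *confluent*, and when they are all 2 it is *bifurcated*.

Performance is measured by $m$ *budgets*. Budget $\rho$ has coefficients $c_\rho(i,a)\ge0$, and the *congestion* of a routing is
$$\max_\rho\ \sum_i\sum_{a\in A}c_\rho(i,a)f_i(a).$$
We have three kinds of budget in mind, and they may be combined freely.

- *Arc capacities:* an arc $a$ of capacity $u_a$ gives a budget with coefficient $1/u_a$ on $a$.
- *Node capacities:* a node $v$ of capacity $u_v$ gives a budget with coefficient $1/u_v$ on every arc leaving $v$.
- *Costs:* a bound $C$ on total cost gives a budget with coefficient $\mathrm{cost}(a)/C$ on every arc $a$. Each commodity may also have its own cost or delay bound.

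This models the task of filling in destination-based routing tables of limited size. Donovan et al. [9] solved its basic case. With one sink and equal node capacities, a fractional flow of congestion one can be made $d$-furcated with congestion $1+\frac1{d-1}$ for every $d\ge2$, and this is tight. They concluded by asking about multiple sinks, non-uniform capacities and costs, all of which are present in real networks.

With non-uniform capacities the fractional optimum is no longer a useful benchmark. If a source of demand one has $k$ out-neighbours of capacity $1/k$, then every $d$-furcated flow has congestion at least $k/d$. The question is therefore whether we can *find* a good routing with few next hops whenever one exists.

### 1.1 Our Results and Previous Work

Our main result is that we can, at the price of a polylogarithmic factor in the number of next hops. It places no restriction on the topology, the capacities or the demands.

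THEOREM 1.1. *Let $0<\epsilon\le1$ and $N=\max\{n,q,m,1/\epsilon\}$. There is a randomised algorithm that, for any instance with rational data, either correctly reports that no $d$-furcated routing has congestion at most 1, or returns an $\alpha d$-furcated routing of congestion at most $1+\epsilon$, where*
$$\alpha=O(\epsilon^{-2}\log^5N).$$
*Its expected running time is $N^{O(\log^2N)}$ times a polynomial in the input length. For any fixed $\delta>0$, the same holds with $\alpha=O(\epsilon^{-2}N^\delta)$ in expected time polynomial in $N$ and the input length.*

For one sink and no costs, the capacities need not be violated at all.

THEOREM 1.2. *Take a single commodity with integral demands of total $R\ge 1$, and suppose the only budgets are integral arc and node capacities. There is a randomised algorithm that either correctly reports that no $d$-furcated flow obeys the capacities, or returns an $\alpha d$-furcated flow that obeys them, where $\alpha=O(\log^5n\,\log 2R)$. Its expected running time is $n^{O(\log^2n)}$ times a polynomial in the input length.*

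In particular, the least possible maximum outdegree of a feasible single-sink flow can be approximated within this factor.

Section 6 shows that the form of these guarantees is forced, under standard complexity assumptions. Suppose a network with one source and one sink has a bifurcated flow of congestion one. With any constant number of next hops, even quasi-polynomial time does not suffice to guarantee congestion $2^{\log^{1-\delta}n}$. This contrasts with the factor 2 of [9] for uniform capacities. In polynomial time, degree and congestion cannot both be made polylogarithmic. Moreover, $\alpha$ must be at least logarithmic in Theorem 1.2, and also in Theorem 1.1 for general budgets and $\epsilon<1$.

We know of no earlier non-trivial approximation for $d\ge2$ in general capacitated networks, even with one source, one sink and relaxed degree bounds. Exact versions were shown to be NP-hard in [1, 9]. Work on capacities has concentrated on confluent flows. There the congestion gap is $\Theta(\log n)$ for uniform capacities [6]. Polylogarithmic approximations exist for one sink when no demand exceeds the smallest capacity [17], and without that assumption the maximisation version is polynomially hard to approximate [16].

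The closest algorithmic result is due to Guo et al. [11]. They find a directed Steiner tree that violates outdegree bounds by a factor $O(\log^2n)$, in quasi-polynomial time. Without tree costs, this is the special case of Theorem 1.2 with one source in which the only finite capacities are unit capacities on arcs into the sink. We do not improve their ratio in that case. Their method, however, recursively separates an optimal *tree*. A flow can split and merge repeatedly, and its support need not have small separators. This distinction matters elsewhere: directed Steiner tree has polylogarithmic approximations in quasi-polynomial time, but buying a cheapest set of capacitated arcs to carry a single flow is as hard as label cover [3].

Several of our tools are inherited. Imposing capacity constraints conditionally on a path prefix comes from work on max-min allocation [2, 4]. Describing a long path by a few checkpoints is in the spirit of the recursive greedy method [5]. The sampling of cuts follows Karger [13], and the link between balanced digraphs and circulations is used in [10]. What we add is a relaxation that forgets a path's history at the right moments, and a rounding procedure that copes with merging.

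### 1.2 Overview of the Algorithm

Follow a random particle of an optimal flow. Suppose it is on an arc carrying $s$ units. The future of that particle, scaled up to $s$ units, fits within all the budgets, because those $s$ units really do have that future. Arbitrary sizes assigned to the arcs of a fractional flow need not have this property.

Phase I constructs a Markov chain that has it approximately. We call such a chain a *guide*. Each of its states carries an arc and a nominal size. We cannot afford to let a state record the whole past, so it records only a few checkpoints, held in the digits of a counter. A checkpoint is erased only by an arc of at least the same size.

Phase II rounds the guide. We cannot round it node by node along the flow, since errors could accumulate over the many merges on a long path. Instead we take the nodes in decreasing order of load, one factor of two at a time. A node that has been taken is a *hub*. We cut trajectories at the hubs and sample a few of the states leaving each new hub. The pieces of trajectory form a highly connected and nearly Eulerian digraph on the hubs, so sampling preserves all its cuts. Flow conservation can then be restored everywhere at once by a small reweighting. Errors accumulate only over the $O(\log N)$ scales.

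## 2. SIMPLIFYING THE DEMANDS

We will obtain congestion $1+O(\epsilon)$, which suffices after rescaling $\epsilon$. We may assume that $\epsilon\le\frac12$ and that $N$ exceeds a large constant. We begin by confining all flow values to a polynomial range.

LEMMA 2.1. *Let $f$ be a flow for a commodity whose positive demands are at least 1. In polynomial time we can find an acyclic flow $f'\le(1+2\epsilon)f$ for the same demands whose positive values are at least $N^{-3}$.*

PROOF. Cancel all cycles and decompose $f$ into at most $n^2$ paths from sources to the sink. Discard the paths of value less than $\epsilon/n^2$. Each source loses at most an $\epsilon$ fraction of its demand. Scale up its remaining paths to compensate. □

Set $M=N^5$. Split each commodity into *groups*, where group $g$ consists of the sources with demand in $[M^g,M^{g+1})$. Make each nonempty group a commodity in its own right, with the sink, degree bounds and budget coefficients of its parent, and measure its flow in units of $M^g$. Finally, divide all budget coefficients by $1+2\epsilon$.

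We call the result the *narrow instance*. It has at most $N^2$ commodities, and its positive demands lie in $[1,N^5)$. A routing for it is *clean* if it is $d$-furcated, has congestion at most 1, and consists of acyclic flows whose positive values lie in $[N^{-3},N^6]$.

LEMMA 2.2. *(i) If the given instance has a $d$-furcated routing of congestion at most 1, then the narrow instance has a clean routing.*

*(ii) An $\alpha d$-furcated routing of congestion $C$ for the narrow instance can be converted in polynomial time into a $2\alpha d$-furcated routing of congestion $(1+O(\epsilon))C$ for the given instance.*

PROOF. For (i), decompose each flow into paths, give each path to the group of its source, and apply Lemma 2.1 to each group. An acyclic flow is nowhere larger than its total demand, which is less than $N^6$.

For (ii), apply Lemma 2.1 to every group and return to the original units. Fix an original commodity. For a node $v$, let $\mathrm{top}(v)$ be the largest group that sends flow out of $v$. Let the traffic of each group follow that group's splitting proportions, with one change. When traffic in group $g$ is at a node $v$ with $\mathrm{top}(v)\ge g+2$, it joins group $\mathrm{top}(v)$.

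All traffic reaches the sink, because its group number only increases and each group's flow is acyclic. At most two groups now send flow out of any node. The traffic that joins group $g$ originates in groups up to $g-2$, so it totals at most $nM^{g-1}\le\epsilon M^gN^{-3}$. It crosses each arc at most once while in group $g$. Every arc used by group $g$ already carried at least $M^gN^{-3}$ of that group's flow, so this flow grows by a factor of at most $1+\epsilon$. □

The next two sections deal only with the narrow instance.

## 3. THE ALGORITHM: PHASE I - FINDING A GUIDE

Fix an integer $B$ with $2\le B\le N$. It controls the trade-off between running time and degree, and the main case is $B=2$.

### 3.1 Guides

Suppose that for each commodity $i$ we have a finite acyclic Markov chain of the following kind. Each state $\sigma$ has a *size* $s(\sigma)>0$ and an arc $a(\sigma)$ that does not leave $t_i$. The *tail* and *head* of $\sigma$ are those of its arc. The chain stops at $\sigma$ if its head is $t_i$. Otherwise it moves to a state whose tail is the head of $\sigma$. There are also initial masses $\mu(\sigma)\ge0$, which sum to $r_i(v)$ over the states with tail $v$.

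We handle budgets and degree bounds together by means of *charges*, which are functions on the states of all the chains.

- The charge for budget $\rho$ is $c_\rho(i,a(\sigma))$ on a state $\sigma$ of commodity $i$.
- The charge for the degree bound $d_i(v)$ is $1/(B\,d_i(v)\,s(\sigma))$ on a state $\sigma$ of commodity $i$ with tail $v$. It is zero elsewhere.

For a charge $\phi$, let $\Phi(\sigma)$ be the expected sum of $\phi$ along the trajectory that starts at $\sigma$, including $\sigma$ itself. The chains form a *$D$-guide* if the following hold for every charge $\phi$, state $\sigma$ and node $v$.

**(G1)** $\sum_\tau\mu(\tau)\Phi(\tau)\le1$, where the sum is over all commodities.

**(G2)** $s(\sigma)\Phi(\sigma)\le D$.

**(G3)** The expected number of states with tail $v$ on the trajectory from $\sigma$ is at most $D$.

THEOREM 3.1. *There is an $h=O(\log_B^2N)$ such that, in time $N^{O(h)}$ times a polynomial in the input length, we can either find a $D$-guide with $D=h(B-1)$ or certify that no clean routing exists.*

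### 3.2 Counter States

The sizes we use are $s_j=B^jN^{-3}$ for $0\le j<L$, where $L=1+\lfloor9\log_BN\rfloor$. Put $b=\lceil\log_Bn\rceil$ and $h=Lb$. We divide the positions $0,\dots,h-1$ into $L$ *blocks*, block $j$ being $jb,\dots,(j+1)b-1$.

A state for commodity $i$ is a vector indexed by these positions. Each entry is either blank or a pair consisting of an arc not leaving $t_i$ and a *digit* in $\{1,\dots,B-1\}$. A blank has digit 0, and not all entries may be blank. The *rank* of a state $\sigma$ is its lowest non-blank position. We let $a(\sigma)$ be the arc in that position, and we set $s(\sigma)=s_j$ if the position lies in block $j$. There are $N^{O(h)}$ states.

If the digit in position $k$ is less than $B-1$, we may *write* an arc $a$ there. This stores $a$ in position $k$, increases that digit by one, and blanks all lower positions. A state is *initial* if it is obtained by writing once in the all-blank vector. There is a *transition* from $\sigma$ to $\tau$ if $\tau$ is obtained from $\sigma$ by writing an arc that leaves the head of $\sigma$. Writing increases the base-$B$ number formed by the digits, so the transitions form an acyclic digraph.

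The *scope* $Q(\sigma)$ is the set of states that agree with $\sigma$ in all positions from its rank upwards. It contains $\sigma$.

OBSERVATION 3.2. *A sequence of transitions from an initial state meets $Q(\sigma)$, if at all, in one consecutive stretch that begins at $\sigma$.*

Indeed, a state $\tau\ne\sigma$ in $Q(\sigma)$ has lower rank than $\sigma$. It is therefore not initial. Moreover, any transition into $\tau$ writes below the rank of $\sigma$, and so comes from $Q(\sigma)$. Thus the scope can be entered only at $\sigma$, and by acyclicity only once.

OBSERVATION 3.3. *If a transition leaves $Q(\sigma)$ and arrives at $\sigma'$, then either $\sigma'$ has larger rank than $\sigma$, or it has the same rank and a larger digit there. In particular, $s(\sigma')\ge s(\sigma)$.*

This holds because such a transition must write at or above the rank of $\sigma$.

### 3.3 A Linear Program

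Take a variable $\mu(\sigma)\ge0$ for each initial state, and set $\mu=0$ on all other states. Take a variable $y(\sigma,\tau)\ge0$ for each transition, and write $x(\tau)=\mu(\tau)+\sum_\sigma y(\sigma,\tau)$.

For each commodity $i$, we require that $\mu$ sums to $r_i(v)$ over the states with tail $v$, and that $\sum_\tau y(\sigma,\tau)=x(\sigma)$ unless $\sigma$ has head $t_i$. In addition, for every charge $\phi$, state $\sigma$ and node $v$, we require
$$\sum_\tau x(\tau)\phi(\tau)\le1,\tag{1}$$
$$s(\sigma)\sum_{\tau\in Q(\sigma)}x(\tau)\phi(\tau)\le x(\sigma),\tag{2}$$
$$\sum_{\tau\in Q(\sigma)\text{ with tail }v}x(\tau)\le x(\sigma).\tag{3}$$
The sum in (1) ranges over the states of all commodities.

LEMMA 3.4. *If a clean routing exists then the linear program is feasible.*

PROOF. Let $f$ be a clean routing and fix a commodity $i$. Give an arc $a$ *class* $j$ if $s_j\le f_i(a)<Bs_j$. Start mass $r_i(v)$ at each source $v$, and let it leave every node along a random arc chosen in proportion to $f_i$. This decomposes $f_i$ into simple paths.

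We lift each path to a sequence of states, starting from the all-blank vector. When the path crosses an arc of class $j$, write that arc in the lowest position of block $j$ whose digit is less than $B-1$. This adds one to the number held in block $j$ and resets the lower blocks. Hence block $j$ counts the arcs of class $j$ since the last arc of higher class. That count never exceeds $n-1\le B^b-1$, so a suitable position always exists. Let $\mu$, $y$ and $x$ be the masses of the lifted paths. They satisfy the equality constraints.

On lifted states the size is determined by the commodity and the arc, so we may write a charge as $\phi(i,a)$. We claim that
$$\sum_i\sum_af_i(a)\phi(i,a)\le1.\tag{4}$$
For a budget, this is the congestion bound. For a degree bound, there are at most $d_i(v)$ non-zero terms and each is less than $1/d_i(v)$. This proves (1).

For (2), take a state $\sigma$ of commodity $i$ with $x(\sigma)>0$, and let $a=a(\sigma)$. Whether a lifted path visits $\sigma$ depends only on its prefix up to $a$. Given that the path uses $a$, its continuation is independent of that prefix. Let $\pi(e)$ be the probability that a path using $a$ uses the arc $e$ then or later. Then $f_i(a)\pi(e)\le f_i(e)$. By Observation 3.2, all the mass in $Q(\sigma)$ has passed through $\sigma$. Since $s(\sigma)\le f_i(a)$, the left side of (2) is at most
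$$x(\sigma)\sum_ef_i(a)\pi(e)\phi(i,e)\le x(\sigma),$$
by (4). Similarly, (3) holds because a simple path leaves $v$ at most once. □

PROOF OF THEOREM 3.1. Solve the linear program. If it is infeasible, Lemma 3.4 shows that there is no clean routing. Otherwise, keep the states with $x(\sigma)>0$ and use the transition probabilities $y(\sigma,\tau)/x(\sigma)$. Started from $\mu$, this chain sends mass exactly $x(\tau)$ through each state $\tau$. So (1) gives (G1).

By Observation 3.2, the chain started at $\sigma$ visits a state $\tau\in Q(\sigma)$ with probability $x(\tau)/x(\sigma)$. Therefore, by (2), the expected charge it collects before leaving $Q(\sigma)$ is at most $1/s(\sigma)$. By (3), the expected number of states with tail $v$ in this stretch is at most 1.

Now put $\sigma_1=\sigma$, and let $\sigma_{k+1}$ be the first state after $\sigma_k$ that lies outside $Q(\sigma_k)$, if there is one. These states cut the trajectory into stretches. By Observation 3.3 there are at most $h(B-1)=D$ stretches, and $s(\sigma_k)\ge s(\sigma)$ for each of them. By the Markov property, the two bounds above apply to every stretch, conditional on its first state. Summing over the stretches gives (G2) and (G3). □

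## 4. THE ALGORITHM: PHASE II - SAMPLING AT HUBS

THEOREM 4.1. *Given a $D$-guide with $1\le D\le N^{O(1)}$, we can find an $\alpha d$-furcated routing of congestion $1+O(\epsilon)$, where $\alpha=O(BD\epsilon^{-2}\log^3N)$. The expected time is polynomial in $N$ and the sizes of the guide and the instance.*

We use three standard facts.

- *Chernoff's bound.* Let $X$ be a non-negative constant plus a sum of independent random variables in $[0,c]$. If $\mathbb EX\le Y$ and $0<\eta\le1$, then $\Pr(|X-\mathbb EX|>\eta Y)\le2e^{-\eta^2Y/(3c)}$.
- *Cut counting* [14]. In a weighted undirected graph on at most $n$ nodes with minimum cut $\kappa>0$, at most $n^{2\beta}$ cuts have weight at most $\beta\kappa$, for each integer $\beta\ge1$.
- *Hoffman's theorem* [12]. Let $W\ge0$ be arc weights on a digraph, and let $W^+(S)$ and $W^-(S)$ be the weights leaving and entering a node set $S$. For $\Lambda\ge1$, there is a circulation $z$ with $W\le z\le\Lambda W$ if and only if $W^+(S)\le\Lambda W^-(S)$ for every $S$. We then call $W$ *$\Lambda$-balanced*.

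### 4.1 Hubs and Segments

We describe the construction for one commodity and drop the index $i$. All commodities are processed simultaneously.

For each source $v$, add a *feeder* state with an artificial arc $(t,v)$ and no charges. It moves to each state $\sigma$ with tail $v$ with probability $\mu(\sigma)/r(v)$. Trajectories from feeders are closed walks through $t$.

We maintain a set $H$ of *hubs* and a weight $w(\sigma)\ge0$ on each state whose tail is a hub. Initially $H=\{t\}$ and the feeder for $v$ has weight $r(v)$. A *segment* from $\sigma$ is obtained by running the chain from $\sigma$ up to and including the first state whose head is a hub. Its *mass* is $w(\sigma)$ times its probability.

From now on, $x(\tau)$ denotes the total mass of the segments that contain $\tau$. A state whose tail is a hub can occur only at the start of a segment, so $x=w$ on such states. We track three quantities.

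- The *load* of a node $v$ is the sum of $x(\tau)$ over the states with tail $v$.
- The *total* of a charge $\phi$ is $\sum_\tau x(\tau)\phi(\tau)$, summed over all commodities.
- The *hub graph* has node set $H$. For $u\ne v$, its arc weight $W(u,v)$ is the mass of the segments from $u$ to $v$.

For fixed $H$ these are linear in $w$, with non-negative coefficients that can be computed by dynamic programming over the acyclic chain.

Let $\theta_j=DN^6/2^{j-1}$, and let $J=O(\log N)$ be the least index with $\theta_J\le1/(4N^2)$. Put
$$\eta=\frac{\epsilon}{6J},\qquad K=\lceil100D\eta^{-2}\ln N\rceil.$$
The algorithm runs in rounds $j=1,\dots,J$. Round $j$ consists of two operations.

- **Promotion.** Every non-hub of load at least $\theta_j$ becomes a hub. For each state $\sigma$ whose tail is a new hub, set $w(\sigma)=x(\sigma)$.
- **Sampling.** For each such state, let $g(\sigma)=\min\{s(\sigma),\theta_j\}/K$. If $w(\sigma)<g(\sigma)$, replace $w(\sigma)$ by $g(\sigma)$ with probability $w(\sigma)/g(\sigma)$, and by 0 otherwise. These choices are independent.

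The weights at older hubs are never changed.

### 4.2 The Invariants

We show that, with high probability, the following hold at the start of each round $j$. The case $j=J+1$ refers to the end of the last round.

**(I1)** Every non-hub has load at most $4\theta_j$.

**(I2)** Every charge has total at most $1+(j-1)\eta$.

**(I3)** $W^+(S)\ge\theta_j/D$ for every nonempty proper subset $S$ of $H$.

**(I4)** $W$ is $(1+3\eta)^{j-1}$-balanced.

**(I5)** Each hub $v\ne t$ is the tail of at most $8BKd(v)$ states of positive weight.

Note that $1+J\eta\le1+\epsilon$ and $(1+3\eta)^J\le1+\epsilon$. Initially, (I1) follows from (G3), since the total demand is less than $N^6$. Also (I2) is (G1), and the rest are vacuous.

LEMMA 4.2. *Promotion in round $j$ leaves $x$ unchanged and preserves (I3) and (I4).*

PROOF. By the Markov property, the new segments, with their masses, are exactly the pieces obtained by cutting the old segments at the new hubs. Thus $x$ does not change.

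For (I3), take a nonempty proper subset $S$ of the enlarged hub set. Suppose first that there are old hubs both inside and outside $S$. Every old segment that starts in $S$ and ends outside it has a piece that leaves $S$. So the old bound applies.

Otherwise, all the old hubs lie on one side of the cut and some new hub $v$ lies on the other. Every old segment through $v$ then has pieces crossing the cut in both directions. Apply (G3) at the first state of such a segment that has tail $v$. This shows that the load of $v$ is at most $D$ times the mass of the old segments through $v$. That mass is therefore at least $\theta_j/D$.

For (I4), let $\Lambda=(1+3\eta)^{j-1}$ and take a circulation $z$ with $W\le z\le\Lambda W$ in the old hub graph. Multiply the mass of each old segment from $u$ to $v\ne u$ by $z(u,v)/W(u,v)$, and leave closed segments alone. Now cut the segments at the new hubs. The pieces form a circulation in the new hub graph, and each has been multiplied by a factor in $[1,\Lambda]$. Hence the new hub graph is $\Lambda$-balanced. □

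LEMMA 4.3. *If the invariants hold at the start of round $j$, then with probability $1-O(N^{-13})$ they hold for all commodities at the start of round $j+1$.*

PROOF. Write $\theta=\theta_j$ and consider the situation after promotion. Sampling preserves the expectation of every weight, and hence of every load, charge total and cut.

*Loads.* A remaining non-hub has load less than $\theta$. By (G3), one sampled state contributes at most $D\theta/K$ to this load. So the load exceeds $2\theta=4\theta_{j+1}$ with probability at most $2e^{-K/(3D)}$.

*Charges.* A charge has total at most 2. By (G2), one sampled state contributes at most $g(\sigma)D/s(\sigma)\le D/K$ to it. So the total rises by more than $\eta$ with probability at most $2e^{-\eta^2K/(6D)}$.

*Degrees.* Let $v$ be a new hub. The expected number of states with tail $v$ that keep a positive weight is at most
$$\sum_\sigma\frac{w(\sigma)}{g(\sigma)}\le K\sum_\sigma\frac{x(\sigma)}{s(\sigma)}+\frac K\theta\sum_\sigma x(\sigma)\le2BKd(v)+4K\le4BKd(v).$$
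The sums are over states with tail $v$, before sampling. We have used (I2) for the charge of the degree bound at $v$, and (I1) for the load of $v$. The number exceeds $8BKd(v)$ with probability at most $2e^{-K}$.

So far there are $O(N^3)$ bad events over all commodities, each of probability at most $2N^{-16}$.

*Cuts.* We may assume there are at least two hubs. Ignore directions in the hub graph, so that the cut $S$ has weight $W^+(S)+W^-(S)$. By (I3), its minimum cut $\kappa$ is at least $2\theta/D$. By (I4), $W^+(S)$ is at least a third of the weight of the cut.

For an integer $\beta\ge1$, at most $2N^{4\beta}$ sets $S$ have cut weight in $[\beta\kappa,(\beta+1)\kappa)$. For each of them $W^+(S)\ge2\beta\theta/(3D)$, and one sampled state contributes at most $\theta/K$ to $W^+(S)$. So sampling multiplies $W^+(S)$ by a factor outside $[1-\eta,1+\eta]$ with probability at most
$$2e^{-2\beta\eta^2K/(9D)}\le2N^{-22\beta}.$$
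Sum this over $S$, $\beta$ and the commodities. With probability $1-O(N^{-16})$, every directed cut is preserved within a factor $1\pm\eta$. Then (I3) holds for round $j+1$ because $1-\eta\ge\frac12$, and (I4) holds because $(1+\eta)/(1-\eta)\le1+3\eta$. □

### 4.3 Extracting the Flow

PROOF OF THEOREM 4.1. By Lemma 4.3, with probability at least $\frac12$ the invariants hold after round $J$. Suppose they do. For each commodity, use (I4) to find a circulation $z$ with $W\le z\le(1+\epsilon)W$. Reweight the segments by $z/W$ as in the proof of Lemma 4.2, and project them onto their arcs.

The result is a circulation in $G$ together with the artificial arcs. Flow is conserved at the hubs by the choice of $z$, and elsewhere because segments are walks. Delete the artificial arcs. We obtain a flow to $t$ in which each source $v$ sends at least $r(v)$ and no other node has net outflow. By (I2), these flows together have congestion at most $(1+\epsilon)^2$.

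Decompose each flow into paths and cycles. Discard the cycles, and discard every path that contains a non-hub. By (I1), the discarded paths have total value at most
$$(1+\epsilon)\,n\cdot4\theta_{J+1}\le1/N\le\epsilon.$$
Since positive demands are at least 1, each source $v$ still sends at least $(1-\epsilon)r(v)$. Rescale its paths so that it sends exactly $r(v)$. The congestion is now $1+O(\epsilon)$.

The remaining flow leaves only hubs, and it does so only along arcs of states of positive weight. By (I5), its outdegree at $v$ is at most $8BKd(v)$. Finally, $K=O(D\epsilon^{-2}\log^3N)$. We can check the output and repeat the rounding if it fails. □

PROOF OF THEOREM 1.1. Form the narrow instance and apply Theorem 3.1. If there is no clean routing, then by Lemma 2.2(i) the given instance has no $d$-furcated routing of congestion at most 1. Otherwise apply Theorem 4.1 and Lemma 2.2(ii). This gives
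$$\alpha=O(B^2h\,\epsilon^{-2}\log^3N),\qquad h=O(\log_B^2N).$$
Take $B=2$ for the first statement. For the second, we may assume $\delta\le1$ and take $B=\lceil N^{\delta/3}\rceil$. □

## 5. EXACT CAPACITIES

For a single commodity we can remove the excess congestion by working in residual networks. The point is that reverse arcs use up no outdegree.

PROOF OF THEOREM 1.2. First replace each node $v\ne t$ by an arc carrying its capacity. The tail of this arc receives the demand and the incoming arcs of $v$, and has degree bound 1. Its head receives the outgoing arcs and the degree bound of $v$. So we need only consider arc capacities.

We maintain an integral flow $f$ that obeys the capacities and routes part of each demand. Initially $f=0$. Form a residual network as follows. Keep each unsaturated arc $a$, with capacity $u_a-f(a)$. For each node $v\ne t$, add a node $\bar v$ and an uncapacitated arc $(v,\bar v)$. Whenever $f(v',v)>0$, add an arc $(\bar v,v')$ of capacity $f(v',v)$. Give $v$ the degree bound $d(v)+1$, and leave the degree of $\bar v$ unrestricted. The demands are those not yet routed.

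Suppose a feasible $d$-furcated flow $f^*$ exists. After cycles are discarded, $f^*-f$ routes the residual demands within the residual capacities and degree bounds. Apply Theorem 1.1 to the residual network with $\epsilon=1$, noting that $N=O(n^2)$. If it reports infeasibility, then $f^*$ does not exist.

Otherwise we obtain a flow of congestion at most 2. Half of this flow obeys the residual capacities and routes half of each residual demand. By integrality of maximum flows, some integral flow within the same support obeys these capacities and routes at least half of the total residual demand. Augment $f$ by that flow.

Each augmentation adds $O(\log^5n)\,d(v)$ arcs out of $v$ to the support of $f$. After at most $1+\log_2R$ augmentations no demand remains. □

## 6. HARDNESS RESULTS

Call a network *promised* if it has one source of demand one, one sink, node capacities as its only budgets, and a bifurcated flow of congestion at most one. Algorithms in this section may be randomised.

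### 6.1 The Number of Next Hops

We use two results of Dinur and Steurer [8, Corollaries 1.4 and 1.5]. For instances of size $z$, it is NP-hard to approximate set cover within $\frac12\ln z$. It is also NP-hard to decide whether a label cover instance of size $z$, with at most $z$ labels, has value 1 or value at most $(\log_2 z)^{-3}$. Our first reduction amplifies a gap by composing a network with itself, as Chiesa et al. [7] did for equal-split routing.

THEOREM 6.1. *Suppose NP has no randomised quasi-polynomial time algorithms. Then no quasi-polynomial time algorithm does either of the following on all promised networks.*

*(i) Find a $(c\log n)$-furcated flow of congestion at most 1, where $c>0$ is a suitable absolute constant.*

*(ii) Find a $\Delta$-furcated flow of congestion at most $2^{\log^{1-\delta}n}$, where $\Delta\ge2$ and $0<\delta<1$ are any constants.*

PROOF. Take a set cover instance of size $z$ with $u$ elements. Let $k$ be the size of a smallest cover, which we may guess. We build a gadget $\Gamma$. Its root leads through a binary tree to $k$ *selector nodes*. Each selector has an arc to every *set node*. Each set node leads through its own binary tree to the *element nodes* of its set.

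The network $\Gamma_\ell$ has $\ell$ levels. The first is one copy of $\Gamma$, rooted at the source. Every element node at a level before the last is the root of its own copy at the next level. The $u^\ell$ element nodes of the last level have capacity $u^{-\ell}$ and an arc to the sink. All other nodes have capacity 1. Using an optimal cover in every copy shows that $\Gamma_\ell$ is promised. It has $z^{O(\ell)}$ nodes.

A $\Delta$-furcated flow of congestion $C$ reaches at least $u^\ell/C$ element nodes of the last level. So in some copy of $\Gamma$ it reaches at least a fraction
$$C^{-1/\ell}\ge1-(\ln C)/\ell$$
of the elements. It does so through at most $\Delta k$ set nodes.

Taking $\ell=C=1$ proves (i). For (ii), take $\ell=\lceil(\log z)^{1/\delta}\rceil$. Then $\ln C=O((\ell\log z)^{1-\delta})=o(\ell)$. So, for large $z$, we find $\Delta k$ sets that cover all but an $e^{-3\Delta}$ fraction of the elements. Repeat on the uncovered elements. In quasi-polynomial time we obtain a cover of size at most $(\frac13\ln u+\Delta)k\le\frac12k\ln z$. □

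In (i), scaling by $u$ makes the data integral with $R\le n$. So Theorem 1.2 needs a logarithmic factor. With general budgets the same is true of Theorem 1.1, for every $\epsilon<1$.

THEOREM 6.2. *For some $c>0$, the following is NP-hard. Given one commodity and $m$ budgets for which a confluent flow of congestion 1 exists, find a $(c\log(n+m))$-furcated flow of congestion less than 2.*

PROOF. Take a label cover instance as above and put $\Delta=\lfloor\log_2z\rfloor$. Make each vertex $v$ a source of demand one, with a two-arc path to the sink for each label $\lambda$. Let $f(v,\lambda)$ be the flow on this path.

By [15], we can construct in polynomial time a family of label sets with the following property. For any two disjoint sets of at most $\Delta$ labels each, some member contains the first and avoids the second. For each member $X$, and each edge $(v,v')$ whose projection $\pi$ maps labels of $v'$ to labels of $v$, create the budget
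$$\sum_{\lambda\in X}f(v,\lambda)+\sum_{\lambda\notin\pi^{-1}(X)}f(v',\lambda).$$

A labelling that satisfies every edge gives a confluent flow of congestion 1. Conversely, a $\Delta$-furcated flow gives each vertex a list of at most $\Delta$ labels. If the lists on some edge contain no satisfying pair, then a suitable $X$ gives a budget of value 2. So congestion below 2 implies that random labels from the lists satisfy each edge with probability at least $\Delta^{-2}>(\log_2z)^{-3}$. Finally, $n+m=z^{O(1)}$. □

### 6.2 The Running Time

Recent preprints rule out polylogarithmic approximations for directed Steiner tree in polynomial time, under complexity assumptions, and relate that problem to degree-bounded arborescences [18, 19, 20]. The next theorem belongs to this line of work, and we claim no priority for it. It borrows from [18] the idea that a path makes its choices one block at a time. We include a direct proof for completeness.

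THEOREM 6.3. *Suppose CLIQUE, parameterised by the clique size, has no randomised fixed-parameter algorithm. Then, for any constant $c$, no polynomial time algorithm finds a $(\log n)^c$-furcated flow of congestion at most $(\log n)^c$ in every promised network.*

PROOF. We use the equivalent multicoloured version. We are given a graph on $\nu$ vertices coloured with $\kappa$ colours, and seek a clique with one vertex of each colour.

*A partition problem.* Give the vertices binary codewords $E(v)$ of length $\ell=O(\log\nu)$ and pairwise distance at least $\ell/4$. Let $U$ be the set of tuples $(a,a',p,e)$, where $a\ne a'$ are colours, $1\le p\le\ell$ and $e\in\{0,1\}$. Put $u=|U|$.

A vertex $v$ of colour $a$ gives the set of all $(a,a',p,E(v)_p)$. An edge $vv'$ with colours $a,a'$ gives the set of all $(a,a',p,1-E(v)_p)$ and $(a',a,p,1-E(v')_p)$. Group these sets by colour or colour pair into families $\mathcal F_1,\dots,\mathcal F_k$, which we may assume are nonempty. All sets in $\mathcal F_j$ have the same size $u_j$, and $\sum_ju_j=u$.

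A clique gives one set from each family, and these sets partition $U$. If there is no clique, then every choice of one set per family includes two sets that share at least $\gamma u$ elements, where $\gamma=1/(8\kappa^2)$.

*The network.* Let $T=\lceil(\log\log\nu)^2\rceil$. There is a node $(j,P)$ for each $0\le j\le k$ and each partial word $P\in(U\cup\{*\})^T$. The source is $(0,*^T)$. The node $(j-1,P)$ has one out-arc for each $S\in\mathcal F_j$. This arc leads through its own binary tree to all nodes $(j,P')$ such that $P'$ arises from $P$ by replacing some stars, possibly none, with letters of $S$. For each full word $P\in U^T$, the node $(k,P)$ has capacity $u^{-T}$ and an arc to the sink. All other nodes have capacity 1.

If there is a clique, then using only its sets reaches every full word. So the network is promised.

*Counting words.* Suppose there is no clique. A *strategy* picks one set at each node $(j-1,P)$. We claim that a strategy reaches at most $e^{-\Omega(T)}u^T$ full words. The implied constants here depend only on $\kappa$, and computably so.

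A *run* is a path that follows the strategy to a full word. Let $S_j$ be its set at level $j$. Let $I_j$ be the set of positions it fills there, and $R_j$ the number of stars just before that. Let $X_j$ be the set of positions that are filled after level $j$ although their letters lie in $S_j$.

There are exactly $u^T$ runs. A uniformly random run assigns each position independently to level $j$ with probability $u_j/u$, and then draws letters uniformly from the $S_j$, level by level. Put $\pi_j=u_j/(u_j+\dots+u_k)$.

Choose constants $0<\xi_1<\dots<\xi_k=\gamma/2$, each much smaller than the next, so that two conditions hold for every $j$. First, $\sum_{i<j}\xi_i\le\xi_j/4$. Second, there are at most $e^{\xi_j^2T/4}$ ways to choose position sets $X_1,\dots,X_{j-1}$ with $|X_i|\le\xi_iT$. The entropy bound on binomial sums permits this independently of $T$. Call a run *typical* if

(a) $|I_j|\ge\pi_jR_j-\xi_1T/4$ for every $j$, and

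(b) $|X_i|>\gamma T/2$ for some $i$.

By Hoeffding's inequality, (a) fails with probability $e^{-\Omega(T)}$. With the same failure probability, for all $i<j$, more than $(|S_i\cap S_j|/u-\gamma/2)T$ positions of $I_j$ receive letters of $S_i$. Some two sets share $\gamma u$ elements, so this gives (b). Thus atypical runs account for only $e^{-\Omega(T)}u^T$ words.

For a typical run, let $j$ be least with $|X_j|>\xi_jT$. Fix $j$ and $X_1,\dots,X_{j-1}$, and let $Z$ be the union of these sets. Any word now determines $j-1$ levels: at level $i$, fill every star outside $X_i$ whose letter lies in $S_i$.

Take a uniformly random word. Expose its letters on $Z$, and then expose these $j-1$ levels. This determines $S_j$ and $R_j$. The letters at the remaining stars outside $Z$ are independent and uniform on $U\setminus(S_1\cup\dots\cup S_{j-1})$. So each lies in $S_j$ with probability at most $\pi_j$. If the word comes from a typical run with the fixed data, the number that do lie in $S_j$ is at least
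$$|I_j|+|X_j|-|Z|\ge\pi_jR_j+\xi_jT/2.$$
By Hoeffding's inequality this has probability at most $e^{-\xi_j^2T/2}$. Summing over $j$ and $X_1,\dots,X_{j-1}$ proves the claim.

*The gap.* Take a $\Delta$-furcated flow and number the sets it uses at each node. Fixing one number per level defines a strategy, and every path of the flow follows one of these $\Delta^k$ strategies. So the congestion is at least $e^{\Omega(T)}/\Delta^k$.

When $\nu$ exceeds a computable function of $\kappa$, we have $n\le\nu^{O(1)}$ with an absolute exponent, and this congestion exceeds $(\log n)^c$ for $\Delta\le(\log n)^c$. The supposed algorithm then decides whether there is a clique. Smaller instances can be solved by brute force. □

## 7. CONCLUSION

We have shown that, in quasi-polynomial time, a polylogarithmic factor in the number of next hops suffices to match the best $d$-furcated routing within $1+\epsilon$. This holds for arbitrary capacities, costs and sinks.

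Several questions remain. The best factor in Theorem 1.1 lies between $\log N$ and $\log^5N$ for fixed $\epsilon<1$. Our logarithmic lower bound for fixed $\epsilon$ uses general budgets. With one sink and only capacities, might a factor polynomial in $\log\log n$ be enough? Can the dependence on $R$ be removed from Theorem 1.2? Finally, our final reweighting relies on unequal splitting ratios. It would be interesting to know whether ratios with polylogarithmic denominators suffice, since routers store ratios by repeating table entries.
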